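# Combinatorial Prophets and Secretaries with Overbooking: One Sample Suffices for Bounded Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who overbooks may promise an item to several buyers as they arrive and decide at the end who receives it. Ezra, Feldman and Nehama showed that, for identical items, this removes almost all of the loss from deciding online, in both the single-sample prophet model and the secretary model. We study overbooking in combinatorial auctions. Each buyer has an arbitrary valuation over bundles of at most $d$ items, and each item can be booked at most $k$ times.

We prove that for every $d$ and $\varepsilon$ there is a $k$ such that, for independent buyers, a single sample per buyer suffices to obtain a $1-\varepsilon$ fraction of the expected optimal welfare in every arrival order. The factor $k$ does not depend on the size of the market or on the values. Our bound on it is doubly exponential in $1/\varepsilon$, and the algorithm does not run in polynomial time.

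The corresponding statement for secretaries is false: for $d=14$, the competitive ratio is bounded away from $1$ uniformly in $k$. For single-minded buyers with known bundles and known atomless distributions, the prophet algorithm yields truthful mechanisms with nearly optimal welfare or, under regularity, nearly optimal revenue.

## 1 Introduction

An airline receives requests for itineraries one at a time. An itinerary needs a seat on each of a few flights, and a traveler may accept many itineraries, with a different value for each. A traveler who is turned away does not return. The airline would like to do nearly as well as if it had seen all requests in advance. Two standard models make such a comparison meaningful.

**Prophet.** Valuations are drawn independently and arrive in an adversarial order. With known distributions and bundles of at most $d$ items, a $1/(d+1)$ fraction of the expected optimum is achievable [14]. No algorithm guarantees more than $1/2$, even for one item. In the *single-sample* version [6], the seller's only prior information is one draw from each distribution.

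**Secretary.** Valuations are chosen by an adversary and arrive in a uniformly random order. A ratio of order $1/d$ is achievable [20], and no algorithm guarantees more than $1/e$.

**Overbooking.** Ezra, Feldman and Nehama [15] allow a seller of $\ell$ identical items to accept more than $\ell$ buyers and serve the best $\ell$ of them. In both models, they show that the loss decays exponentially in the number of accepted buyers once this number is large enough. They leave other feasibility constraints for future work.

With identical items, a buyer is worth keeping when her value is high, and one threshold identifies such buyers. With bundles, the usefulness of a request depends on the solution of a global packing problem, most of which has not yet been revealed. That problem has an integrality gap, and its optimum may change completely when one buyer changes. We ask whether a constant amount of overbooking still recovers almost all of the optimum, and what the seller must know to achieve this.

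### 1.1 The Model

There are $n$ agents and a finite set of items. The valuation $v_i$ of agent $i$ assigns a non-negative value to every nonempty bundle of at most $d$ items. It has no other structure.

When agent $i$ arrives, a *$k$-overbooking algorithm* sees $v_i$ and irrevocably *books* some bundles for her. Each item may belong to at most $k$ booked bundles in total. After the last arrival, the algorithm gives each agent at most one of her booked bundles, with no item given twice. Its welfare is the sum of the values received.

An item with $\ell$ copies is treated as $\ell$ items, and so can be booked $k\ell$ times.

In the prophet model, $\mathbf v=(v_1,\dots,v_n)$ is drawn from a product distribution. The benchmark $\mathrm{OPT}$ is the expected maximum welfare, assumed finite. A single-sample algorithm receives an independent copy $\mathbf s$ of $\mathbf v$ in advance and knows nothing else about the distribution. In the secretary model, $\mathbf v$ is fixed and unknown, and the benchmark is its maximum welfare.

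We use the following notation.

- An *option* is a triple $e=(i,\theta,S)$ of an agent, a valuation and a bundle, with *weight* $w_e=\theta(S)>0$.
- The *resources* of $e$ are the agent $i$ and the items of $S$. There are at most $r=d+1$ of them.
- A profile $\mathbf x$ is identified with its set of options $(i,x_i,S)$.
- An *allocation* is a set of options with pairwise disjoint resources.
- For a set $E$ of options, $w(E)$ is its total weight. We write $\mathrm{val}(E)$ and $\nu(E)$ for the maximum weight and the maximum size of an allocation in $E$.

Constants in $O(\cdot)$ depend only on $d$.

### 1.2 Results and Techniques

| Setting | Competitive ratio | Theorem |
|---|---|---|
| Single-sample prophet, fixed $d$ | tends to $1$ as $k\to\infty$ | 2.2 |
| Prophet, known distributions, $d=2$ | at most $1-1/(9k)$ | 2.7 |
| Prophet, known distributions, large $d$ | any constant requires $k=2^{\Omega(d)}$ | 2.7 |
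| Secretary, $d=14$ | at most $1-\varepsilon_0$ for every $k$ | 3.1 |

**Prophet scenarios.**

**Theorem [single-sample prophet, positive result].** For every $d$ and $\varepsilon$, there is a single-sample $k$-overbooking algorithm with competitive ratio $1-\varepsilon$, where $k\le\exp(\exp(O(1/\varepsilon)))$.

The proof rests on a compression lemma that involves no distribution. A *local rule* selects options for an agent by looking only at her index and valuation. We show that every profile has a local rule that selects few options and nearly preserves the optimum. Moreover, once the valuations of a small random fraction of the agents are public, this rule can be described by an arbitrarily small constant number of bits per allocated bundle.

A rule with such a short description cannot overfit by much. The algorithm therefore fits a rule to the sample and applies it to the real agents.

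To construct the rule, we split each option into blocks and let the agents propose options greedily against block prices. One of three things then happens.

- A pair of blocks from an optimal option is proposed, and we merge it.
- Enough proposals use only blocks of the optimum, and the prices steer them toward a good packing.
- Few proposals do so, and a short hint identifies many useless blocks, which we penalize.

The first and third events can occur only a bounded number of times. Simple examples (Theorem 2.7) show that $k$ must depend on $d$, and that the exponential convergence of [15] already fails for $d=2$.

**Secretary scenarios.**

**Theorem [secretary, negative result].** There is an $\varepsilon_0>0$ such that, for $d=14$ and every $k$, no $k$-overbooking secretary algorithm has competitive ratio above $1-\varepsilon_0$.

Thus the two models, which behave alike for identical items, separate for bundles. A secretary algorithm sees a random fraction of the agents, but it cannot learn the short hint.

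**Implications to mechanism design.** Section 4 treats single-minded agents with public bundles, known atomless distributions and a fixed arrival order. It gives truthful two-phase mechanisms with a $1-\varepsilon$ fraction of the optimal welfare or, for regular distributions, of the optimal revenue.

All of these results concern information rather than computation. We do not determine the true growth of $k$, or the secretary ratio for $d<14$.

### 1.3 Related Work

Keeping several candidates and being paid for the best was studied by Assaf and Samuel-Cahn [4]. Harb [19] sharpened their bounds and those of [15]. Ortiz-Angel and Soto [29] study a matroid secretary version. Cohen et al. [13] use training data to shortlist candidates for an assignment problem.

The closest work concerns sparsifiers for stochastic matching. For graphs with known edge probabilities, a bounded-degree subgraph preserves a $1-\varepsilon$ fraction of the optimum [8]; see [5, 7, 31] for improved degree bounds. Ahmadian, Cohen and Roghani [1] consider bipartite matching with independent arrivals. They show that local menus of size $k$, sampled from the marginals of the benchmark, lose a fraction $O(k^{-1/2})$. These results concern graphs and use the distribution. Theorem 2.2 allows arbitrary valuations over bounded bundles and uses one sample. For graphs in random-order streams, Farhadi, Hajiaghayi and Mahdavi [16] obtain a $(1-\varepsilon)$-approximation, also using sampled estimates of local counts.

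Several ingredients come from earlier work:

- well-separated weight classes [18] and the hashing of vertices [3, 12];
- running a greedy procedure on a random sample to sparsify the rest [10, 22];
- the container method [21, 30], whose idea underlies our penalties;
- online gradient descent [32];
- the exponential mechanism [25] and the PAC-Bayesian argument [24].

The secretary construction follows Assadi and Behnezhad [2] in hiding an induced matching behind parity gadgets. We place the parities on an expander to obtain a constant loss.

## 2 Prophet Inequalities with Overbooking

### 2.1 Single-Sample Algorithm

A *local rule* $Q$ assigns to each agent $i$ and valuation $\theta$ a set $Q(i,\theta)$ of options $(i,\theta,S)$. We write $Q(\mathbf x)=\bigcup_iQ(i,x_i)$. The algorithm uses the following lemma, proved in Sections 2.2 and 2.3.

**Lemma 2.1 (compression).** *Let $10\le1/\varepsilon\le1/\eta$ be integers. There are a number $C$ with $\log C\le e^{O(1/\varepsilon)}\log(1/\eta)$ and a random seed $\omega$, independent of all valuations, with the following properties.*

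1. *The seed declares each agent* pinned *or* free.
2. *The seed and the valuations of the pinned agents determine a finite prefix-free set $\mathcal Z$ of bit strings and local rules $(Q_z)_{z\in\mathcal Z}$. Each rule selects nothing for a pinned agent, and at most $C$ options for a free agent with any valuation.*
3. *For every fixed profile $\mathbf x$ with weights at most $1$, there is a choice $z=z(\mathbf x,\omega)\in\mathcal Z$ with*

$$\mathbb E\,\mathrm{val}(Q_z(\mathbf x))\ge(1-\varepsilon)\mathrm{val}(\mathbf x)-O(\eta)\nu(\mathbf x),$$
$$\mathbb E|z|\le O(\eta^2)\nu(\mathbf x),\qquad \mathbb E|Q_z(\mathbf x)|\le\eta C\nu(\mathbf x).$$

Assume that $1/\varepsilon\ge10$ is an integer. Put $\beta=1+r/\varepsilon$, $W=\beta^{1/\varepsilon}$ and $\eta=\varepsilon/W$. The numbers $A$ and $k$ are chosen at the end of this subsection.

**Algorithm.**

*Offline.*

1. Give each option the level $\lfloor\log_\beta w_e\rfloor$. Discard the levels in one uniformly random residue class modulo $1/\varepsilon$. Each maximal run of remaining levels is a *class*.
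2. Draw one seed $\omega$ for all classes. For each class, restrict valuations to that class, scale its weights into $[1/W,1]$, and form the rules of Lemma 2.1 from the pinned agents' samples.
3. Independently for each class, draw $z$ with probability proportional to $2^{-|z|}e^{\eta\varphi_z}$, where
$$\varphi_z=\mathrm{val}(Q_z(\mathbf s))-|Q_z(\mathbf s)|/C.$$
Let $Q$ be the union of the chosen rules. For any option $e$, let $q_e(\mathbf s)$ be the probability, over this step alone, that $Q$ selects $e$.

*Online.* Return to the original weights. For a profile $\mathbf x$ and a resource $u$, define
$$\lambda_{\mathbf x}(u,w)=\sum_{e\in\mathbf x:\ e\text{ uses }u,\ w_e\ge w}q_e(\mathbf s).$$
An option $e=(i,v_i,S)$ is *admissible* if $\lambda_{\mathbf v}(i,w_e)<A$ and $\lambda_{\mathbf s}(u,w_e)<A$ for all $u\in S$. This depends on $\mathbf v$ only through $v_i$.

When agent $i$ arrives, go through the admissible options in $Q(i,v_i)$. Book each one whose resources all have fewer than $k$ bookings. At the end, output the best allocation of booked options.

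**Theorem 2.2.** *For suitable $A$ and $k\le\exp(\exp(O(1/\varepsilon)))$, depending only on $d$ and $\varepsilon$, the algorithm has expected welfare at least $(1-O(\varepsilon))\mathrm{OPT}$ for every product distribution. It books at most $k$ bundles per item and per agent. The arrival order may depend on the samples, the valuations and all random choices.*

We first analyze $Q$ and then account for the capacities.

**Lemma 2.3.** *Changing the sample of one free agent changes each $q_e$ by a factor of at most $2$. Moreover, for some $H=O(C)$,*
$$\mathbb E\,\mathrm{val}(Q(\mathbf v))\ge(1-O(\varepsilon))\mathrm{OPT},\qquad \mathbb E\,w(Q(\mathbf s)),\ \mathbb E\,w(Q(\mathbf v))\le H\cdot\mathrm{OPT}.$$

*Proof.* Changing one free sample leaves the families of rules unchanged and moves each term of $\varphi_z$ by at most $1$. The probability of each $z$ therefore changes by a factor of at most $e^{4\eta}\le2$.

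Fix a class $c$, work with its scaled weights, and let $\mathrm{OPT}_c$ be its expected optimum. Let $\mu$ be the distribution on $\mathcal Z$ proportional to $2^{-|z|}$. Kraft's inequality gives $\mu(z)\ge2^{-|z|}$. Let $\rho$ be the distribution used in step 3, and put
$$\Psi=\mathbb E_{z\sim\rho}\varphi_z-\frac{\mathrm{KL}(\rho\|\mu)}\eta=\frac1\eta\ln\sum_z\mu(z)e^{\eta\varphi_z}\ \ge\ \max_z\Big(\varphi_z-\frac{|z|}\eta\Big).$$
Within a class, $\nu\le W\cdot\mathrm{val}$. Lemma 2.1, applied to $\mathbf s$, thus gives
$$\mathbb E\Psi\ge(1-O(\varepsilon))\mathrm{OPT}_c.\tag{1}$$
Since $\Psi\le\mathrm{val}(\mathbf s)-\mathbb E_\rho|Q_z(\mathbf s)|/C$, it follows that
$$\mathbb E\,w(Q_z(\mathbf s))\le\mathbb E|Q_z(\mathbf s)|\le O(C)\,\mathrm{OPT}_c.\tag{2}$$

Next, condition on $\omega$ and the pinned samples. For fixed $z$, the quantity $f_z=\mathrm{val}(Q_z(\mathbf s))$ is a function of the independent free samples. Deleting an agent decreases it by an amount in $[0,1]$, and these decrements sum to at most $f_z$. Boucheron, Lugosi and Massart [11] proved that such a self-bounding function satisfies
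$$\mathbb Ee^{\eta f_z}\le\exp\big((e^\eta-1)\bar f_z\big),$$
where $\bar f_z=\mathbb Ef_z$. Note that $\bar f_z$ is also the mean of $\mathrm{val}(Q_z(\mathbf v))$.

The variational formula for relative entropy gives
$$\mathbb E_\rho\big[\eta f_z-(e^\eta-1)\bar f_z\big]-\mathrm{KL}(\rho\|\mu)\le\ln\sum_z\mu(z)e^{\eta f_z-(e^\eta-1)\bar f_z}.$$
By Jensen's inequality, the right side has non-positive expectation. As $e^\eta-1\le\eta(1+\eta)$ and $f_z\ge\varphi_z$, the chosen rule satisfies
$$(1+\eta)\,\mathbb E\,\mathrm{val}(Q_z(\mathbf v))\ge\mathbb E\Psi.\tag{3}$$

It remains to combine the classes. Given one allocation per class, scan their options by decreasing weight and keep each option that fits. A kept option $e$ excludes at most $r$ options from the $j$-th class below it, each of weight at most $\beta^{-j}w_e$. It therefore excludes weight at most $rw_e/(\beta-1)=\varepsilon w_e$, so merging loses a factor of at most $1+\varepsilon$.

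In original units, this shows $\sum_c\mathrm{OPT}_c\le(1+\varepsilon)\mathrm{OPT}$. The same sum has expectation at least $(1-\varepsilon)\mathrm{OPT}$ over the discarded residue. Now (1)–(3) give the claims about $\mathrm{val}(Q(\mathbf v))$ and $w(Q(\mathbf s))$.

Finally, exchange $s_i$ and $v_i$ in the contribution of each free agent $i$. By the first claim, $\mathbb E\,w(Q(\mathbf v))\le2\,\mathbb E\,w(Q(\mathbf s))$. ∎

*Proof of Theorem 2.2.* Let $M$ be a best allocation in $Q(\mathbf v)$. An option $e\in M$ is booked in every arrival order unless one of the following three cases occurs.

(i) *The option is not admissible.* Then $\lambda_{\mathbf x}(u,w_e)\ge A$ for a resource $u$ of $e$, with $\mathbf x=\mathbf s$ if $u$ is an item and $\mathbf x=\mathbf v$ otherwise. Hence $w_e$ is at most $1/A$ times the sum of $w_{e'}q_{e'}$ over options $e'\in\mathbf x$ using $u$. Each resource is charged at most once, so the expected loss is at most $rH\cdot\mathrm{OPT}/A$.

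(ii) *Some resource of $e$ is used by more than $k/2$ options of $Q(\mathbf v)$ in the class of $e$.* Then $w_e$ is at most $2W/k$ times their total weight. The expected loss is at most $2rWH\cdot\mathrm{OPT}/k$.

(iii) *More than $k/2$ admissible options of $Q(\mathbf v)$ from other classes share a resource with $e$.* The classes are drawn independently in step 3. By Markov's inequality, the expected loss is at most
$$\frac2k\,\mathbb E\sum_{e\in\mathbf v}w_eq_e(\mathbf s)\sum_{\substack{e'\in\mathbf v\text{ admissible}\\ e'\text{ shares a resource with }e}}q_{e'}(\mathbf s).\tag{4}$$
Admissible options of the agent of $e$ contribute less than $A$ to the inner sum.

Consider instead the terms in which $e'$ belongs to another free agent $j$ and uses a given item $u$ of $e$. Exchange $s_j$ and $v_j$. This preserves the joint distribution, leaves $e$ in $\mathbf v$, and moves $e'$ into $\mathbf s$. Each $q$ changes by a factor of at most $2$. The admissibility conditions of $e'$ at $j$ and at $u$ therefore imply $\lambda_{\mathbf s}(u,w_{e'})<4A$ after the exchange.

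After summing over $j$, these terms contribute no more to (4) than an inner sum of
$$4\sum_{e'\in\mathbf s\text{ using }u}q_{e'}(\mathbf s)\,\mathbf 1[\lambda_{\mathbf s}(u,w_{e'})<4A]\le16A.$$
The last inequality follows by considering the lightest option counted. So (4) is at most $2(1+16d)AH\cdot\mathrm{OPT}/k$.

With $A=H/\varepsilon$ and $k=\lceil(A+W)H/\varepsilon\rceil$, the total loss is $O(\varepsilon)\mathrm{OPT}$. The bound on $k$ follows from the bound on $C$. ∎

### 2.2 Local Rules with Short Descriptions

We now construct the rules of Lemma 2.1. We need one result on hypergraph coloring.

**Fact 2.4 (Molloy and Reed [26]).** *For every $r$ there is an integer $K_r$ such that the following holds for $0<\xi\le1/2$. Consider a hypergraph with nonempty edges of size at most $r$, possibly repeated. Suppose that every vertex lies in at most $\Delta$ edges and every two vertices lie in at most $\xi^{K_r}\Delta$ common edges. Then its edges can be partitioned into at most $(1+\xi)\Delta$ matchings.*

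Their bound for $p$-uniform hypergraphs with codegree $\gamma\Delta$ is $(1+O_p(\gamma^{1/p}\log^4(1/\gamma)))\Delta$. The form above follows by padding each edge with new vertices to size $p=r+1$.

The rule $Q_z$ is defined by a procedure that reads the bits of $z$, called the *advice*. In each round, the agents make *lists* of options, in order of index. This order is unrelated to the arrival order. For a free agent, $Q_z(i,\theta)$ is the union of the lists she makes when her valuation is $\theta$. All coins are part of the seed, and all ties are broken in a fixed order.

Alongside the procedure, we specify the *correct* advice for a fixed profile $\mathbf x$. Write $\nu=\nu(\mathbf x)$.

**Rounds and pinning.** Round 0 is followed by $r/\varepsilon$ *stages*. A stage with accuracy $\xi$ has parameters
$$\Lambda=\xi^{-1},\quad\Gamma=\xi^{-(r+2)},\quad T=\Gamma^2/\xi^2,\quad\delta=\xi^{3r+10},\quad D=\delta^{-(K_r+r+4)},$$
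and consists of $T$ rounds. The first stage has accuracy $\eta^5/(2r^2)$. A stage with accuracy $\xi$ is followed by one with accuracy $\xi/D^2$.

Each agent is pinned in round 0 with probability $\eta$. In each later round, every agent not yet pinned is pinned with the probability $\delta$ of that stage. These choices are independent, and agents who are never pinned are free. Since $T\delta=\xi^{r+4}$, an agent who is unpinned at some point of a stage is pinned afterwards with probability at most
$$2T\delta\le\eta.\tag{5}$$

**Hashing.** Let $\hat\nu\le\nu$ be the maximum size of an allocation among the agents pinned in round 0. Map all agents and items independently and uniformly into $B=r^2\eta^{-2}(\hat\nu+1)$ buckets. The *footprint* of an option is the set of buckets of its resources. Options with disjoint footprints form an allocation.

Let $M^*$ be a best allocation of $\mathbf x$. Obtain $M$ from it by deleting the options of agents pinned in round 0, and the options whose footprint meets another footprint of $M^*$.

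The variable $\hat\nu$ dominates $\mathrm{Bin}(|M^*|,\eta)$, so $\mathbb E[1/(\hat\nu+1)]\le1/(\eta(|M^*|+1))$. The expected number of options deleted for collisions is at most $r^2|M^*|^2\,\mathbb E[1/B]\le\eta\nu$. Hence
$$\mathbb E\,w(M)\ge\mathrm{val}(\mathbf x)-2\eta\nu.\tag{6}$$
From now on, condition on round 0 and the hash function. Let $\nu_0$ be $r\eta^{-2}$ times the total number of rounds.

**Small instances.** If $\hat\nu<\nu_0$, no advice is read and only round 1 is used. The *signature* of an option is its footprint together with $\lfloor w_e/\eta\rfloor$. Each agent not pinned in round 0 lists one option for each of her signatures, except those listed by an earlier agent pinned in round 1.

For $e\in M$, the first participating agent with the signature of $e$ lists it. By (5), she is free with probability at least $1-\eta$. The free agents' lists therefore contain an allocation of expected weight at least $w(M)-2\eta\nu$.

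Each signature is listed at most $1/\delta$ times in expectation, and nothing is listed if $\nu=0$. There are at most $(r^2\eta^{-2}\nu_0+1)^r(1+1/\eta)$ signatures. The size bounds of Lemma 2.1 hold in this case if $C$ is at least this number divided by $\eta\delta$.

For the rest of the construction, assume $\hat\nu\ge\nu_0$. In particular, $B\le2r^2\eta^{-2}\nu$.

**Blocks.** The footprint of each option is partitioned into one *private block*, which may be empty, and some nonempty *public blocks*. A private block is tagged with its agent, so it differs from every public block and from every block of another agent. Initially, the private block is empty and the public blocks are singletons.

A public dictionary $\mathcal P$ contains all public blocks that any option may have. Initially, it consists of the $B$ singletons. Agent $i$ keeps a dictionary $\mathcal P_i$, initially empty, that contains her nonempty private blocks. Blocks and dictionaries change only between stages.

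At the start of a stage, let $\mathcal U$ be the union of $\mathcal P$ and the dictionaries of the unpinned agents, and put $N=|\mathcal U|$. Let $\sigma\subseteq\mathcal U$ consist of the nonempty blocks of those options of $M$ whose agents are unpinned. The members of $\sigma$ are pairwise disjoint sets of buckets, and $|M|\le B\le N$. The procedure knows $\sigma$ only through the advice.

Every $R\in\mathcal U$ has a *price* $\pi_R$ and a *penalty* $b_R$, both set to $0$ at the start of the stage. We write $\pi(e)$, $b(e)$, $\pi(\sigma)$ and $b(\sigma)$ for the corresponding sums over nonempty blocks.

**Making the lists.** An agent $i$ is *active* in a round if she was not pinned in an earlier round and $|\mathcal P_i|<\Lambda$. Inactive agents have empty lists. An active agent sees the lists of the agents $j<i$ pinned in the current round. She repeatedly appends to her list an option $e$ satisfying the following conditions, until none remains. Repetitions are allowed.

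- **(G1)** $w_e\ge\xi+\pi(e)+b(e)$.
- **(G2)** No block of $e$ is *full*. A public block is full if it occurs at least $\delta D$ times in the pinned lists she sees. A private block, empty or not, is full if it occurs $D$ times in her own list.
- **(G3)** No pair of blocks of $e$ is *used*. Two public blocks form a used pair if they occur together in an option of a pinned list she sees. A private block, empty or not, and a public block form a used pair if they occur together in an option of her own list.

An active agent has at most $\Lambda$ private blocks. Her list thus has length at most $\Lambda D$ and contains each public block at most $\Lambda$ times. Her list does not depend on whether she herself is pinned in this round.

**Statistics and estimates.** Order the nonempty blocks of each option. For $R\in\mathcal U$, each of the following statistics counts entries in all lists of the round and divides the count by $D$:

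- $g^0_R$ counts entries that have the block $R$;
- $g^j_R$, for $1\le j\le r$, counts entries whose $j$-th block is $R$ and whose first $j-1$ blocks lie in $\sigma$;
- $g^*_R$ counts entries that have the block $R$ and whose other nonempty blocks all lie in $\sigma$.

After the lists are made, each block of $\mathcal P$ is *polled* independently with probability $\delta$. The procedure reads one advice bit for each polled block, and one for each block in the dictionary of an agent pinned in this round. The correct bit says whether the block lies in $\sigma$.

Each statistic $g_R$ is estimated as follows. Suppose that it tests $p$ public blocks of an entry for membership in $\sigma$. The entry contributes $\delta^{-p}/D$ if all $p$ are polled and the advice says that the entry is counted. Otherwise it contributes $0$. When $R$ is public, only lists pinned in this round are included, with an extra factor $1/\delta$. The estimate $\hat g_R$ is the total, truncated at $2$.

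For public $R$, this uses only public information. For private $R$, all tested blocks are public, so the owner of $R$ can compute $\hat g_R$.

**Updates.** Each price is replaced by
$$\pi_R+\frac{\xi}{2\Gamma^2}(\Gamma\hat g_R^*-1),\quad\text{projected to }[0,1].$$
The procedure then reads $r$ further bits, interpreted as an index $j\in\{0,\dots,r\}$. If $j\ge1$, each $b_R$ increases by $\hat g_R^j$.

To define the correct index, let $m$ be the number of entries in the round divided by $D$. Define $m^\sigma$ in the same way for entries *inside* $\sigma$, meaning that all their nonempty blocks lie in $\sigma$. Call the round *poor* if
$$m\ge\xi N\quad\text{and}\quad m^\sigma<\xi^{r+1}N.$$
If the round is not poor, the correct index is $0$. Otherwise, put $a_j=\sum_{R\in\mathcal U}g^j_R$ for $1\le j\le r$, and $a_{r+1}=0$. The correct index is the largest $j$ with $a_j\ge\xi^jN$, which exists because $a_1=m$.

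An entry whose first $j$ blocks lie in $\sigma$ either has another block or is inside $\sigma$. For the correct index of a poor round, this gives
$$a_j\ge\xi^rN,\qquad\sum_{R\in\sigma}g_R^j\le a_{j+1}+m^\sigma\le2\xi^{j+1}N\le2\xi a_j.\tag{7}$$

**Merging.** At the end of a stage, consider each option of an unpinned agent. If some pair of its blocks was used in a round of the stage, merge the first such pair. The union is private if one of the two blocks is private.

The public dictionary receives the union of every pair of public blocks that occurred together in a pinned list. Each private dictionary receives the union of every private–public pair that occurred together in its owner's lists. An option starts with at most $r+1$ blocks, so it undergoes at most $r$ merges in total.

This completes the construction. It is well defined for arbitrary advice. The public state, including the number of bits to read next, depends only on the seed, the pinned valuations and the earlier bits. The complete advice strings therefore form a finite prefix-free set, and each defines a local rule.

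### 2.3 Analysis of the Rules

Assume that the advice is correct. The next two lemmas concern one stage, conditioned on the history at its start. Let $\mathcal E$ be the sum of $|\hat g_R-g_R|$ over all $T$ rounds, all $R\in\mathcal U$ and all $r+2$ statistics.

**Lemma 2.5.** *The expected total length of the lists in the stage is at most $2TDN$, and $\mathbb E\mathcal E\le\xi N$.*

*Proof.* Fix a round and a statistic $g_R$.

If $R$ is private, it occurs at most $D$ times, so $g_R\le1$. By (G3), these entries share no public block. Their polling outcomes are therefore independent. The untruncated estimate is unbiased, with variance at most $\delta^{-r}/D$.

Suppose that $R$ is public. Let $c_i\le\Lambda$ be the number of counted entries of agent $i$, and let $I_i$ indicate that she is pinned in this round. Put
$$\tilde g_R=\frac1{\delta D}\sum_ic_iI_i.$$
By (G2), $R$ occurs at most $\delta D+\Lambda\le2\delta D$ times in pinned lists, so $\tilde g_R\le2$. Since $c_i$ is determined before $I_i$ is drawn, $\tilde g_R-g_R$ is a sum of martingale differences. Hence
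$$\mathbb Eg_R\le2,\qquad\mathbb E(\tilde g_R-g_R)^2\le\frac{\sum_i\mathbb Ec_i^2}{\delta D^2}\le\frac{2\Lambda}{\delta D}.$$

Given the lists and the pins, the untruncated estimate has mean $\tilde g_R$. By (G3), another public block occurs together with $R$ in at most one pinned list, and so at most $\Lambda$ times. Each pinned entry containing $R$ is therefore correlated, through polling, with at most $r\Lambda$ such entries. The polling variance is at most
$$\frac{2\delta D\cdot r\Lambda\cdot\delta^{-r}}{(\delta D)^2}=\frac{2r\Lambda}{\delta^{r+1}D}.$$
Truncation at $2$ does not increase the distance to $\tilde g_R$.

Since $D\ge\delta^{-(r+4)}$, both cases give $\mathbb E|\hat g_R-g_R|\le\delta$. Thus $\mathbb E\mathcal E\le(r+2)T\delta N\le\xi N$. The length bound follows because every entry has a block in $\mathcal U$ and $\mathbb Eg_R^0\le2$. ∎

Let $M^\circ$ consist of the options of $M$ that are not merged at the end of the stage and whose agents remain active and unpinned throughout it.

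**Lemma 2.6.** *The free agents' lists in the stage contain an allocation of expected weight at least $\mathbb E\,w(M^\circ)-O(\xi)N$.*

*Proof.* We bound the penalties, obtain a fractional packing from the prices, and round it.

*Penalties.* By (G1), a block with $b_R\ge1$ is never listed again in the stage, so $b_R\le3$ throughout. Summing over poor rounds, with their correct indices, gives $\sum a_j\le3N+\mathcal E$. By (7) and Lemma 2.5,
$$\mathbb E[\text{number of poor rounds}]\le4\xi^{-r},\qquad\mathbb E\,b(\sigma)\le\mathbb E[2\xi(3N+\mathcal E)+\mathcal E]\le9\xi N.\tag{8}$$
Here and below, $b$ denotes the final penalties, which dominate the earlier ones.

*A lower bound in each round.* Let $\mathcal H_t$ be the multiset of entries inside $\sigma$ in round $t$, and let $\pi_t$ be the prices used in that round. Define
$$L_t=\frac\Gamma D\sum_{e\in\mathcal H_t}\big(w_e-\pi_t(e)\big)+\pi_t(\sigma).$$
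By (G1), $L_t\ge\Gamma\xi m^\sigma+\pi_t(\sigma)\ge0$. A round that is not poor falls into one of two cases.

If $m^\sigma\ge\xi^{r+1}N$, then $L_t\ge N\ge w(M^\circ)$.

Otherwise $m<\xi N$. An option of $M^\circ$ never violates (G3). When its agent finishes her list, it therefore violates (G1) or has a full block. A full private block occurs $D$ times, and a full public block has $\hat g_R^0\ge1$. So there are at most $(r+1)m+\mathcal E$ full blocks. Distinct options of $M^\circ$ have distinct blocks, and weights are at most $1$. Hence
$$w(M^\circ)\le\pi_t(\sigma)+b(\sigma)+\xi N+(r+1)\xi N+\mathcal E.$$

Combining the two cases with (8) yields
$$\mathbb E\Big[\frac1T\sum_tL_t\Big]\ge\mathbb E\,w(M^\circ)-O(\xi)N.\tag{9}$$

*Prices control the degrees.* Let $\mathcal H$ be the multiset union of the $\mathcal H_t$, viewed as a hypergraph on $\sigma$. Put $\Delta=TD/\Gamma$, which is an integer.

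Fix $R\in\sigma$. Let $h_t=\Gamma g_R^*-1$ and $\hat h_t=\Gamma\hat g_R^*-1$ in round $t$. Then $|\hat h_t|\le2\Gamma$ and
$$\frac1T\sum_th_t=\frac{\deg_{\mathcal H}(R)}\Delta-1.$$
With step size $\alpha=\xi/(2\Gamma^2)$, every $p\in[0,1]$ satisfies
$$(\pi_{t+1,R}-p)^2\le(\pi_{t,R}-p)^2+2\alpha\hat h_t(\pi_{t,R}-p)+4\alpha^2\Gamma^2.$$
Summing over $t$ gives $\sum_t(p-\pi_{t,R})\hat h_t\le2\xi T$. Take the better of $p=0$ and $p=1$, replace $\hat h_t$ by $h_t$, and sum over $R\in\sigma$. Since
$$L_t=\frac\Gamma Dw(\mathcal H_t)-\sum_{R\in\sigma}\pi_{t,R}(\Gamma g^*_R-1),$$
we obtain
$$\frac1T\sum_tL_t\le\frac1\Delta\Big(w(\mathcal H)-\sum_{R\in\sigma}(\deg_{\mathcal H}(R)-\Delta)_+\Big)+2\xi N+\frac\Gamma T\mathcal E.\tag{10}$$

Delete edges at blocks of degree above $\Delta$ until no such block remains. By (9) and (10), the remaining expected weight is at least $\Delta(\mathbb E\,w(M^\circ)-O(\xi)N)$.

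*Two further deletions.* By Lemma 2.5, the stage has at most $2\Gamma\Delta N$ entries in expectation.

First, delete the entries of agents who are not free. A list is determined before its owner's current and later pinning coins are drawn. By (5), the expected number deleted is at most $4\Gamma T\delta\Delta N=4\xi^2\Delta N$.

Second, fix a round and a pair of public blocks, and let $X$ be the number of agents who list that pair. Once one of them is pinned, no later agent lists it. For $\ell=\delta^{-2}$ and $j\ge1$, this gives
$$\Pr[X\ge j+\ell]\le(1-\delta)^\ell\Pr[X\ge j],$$
and so $\mathbb E(X-\ell)_+\le\delta\,\mathbb EX$. For every round and pair, delete the entries containing the pair that belong to agents after the first $\ell$. An entry has at most $r^2$ pairs, and an agent lists a pair at most $\Lambda$ times. The expected number deleted is at most $2r^2\Lambda\delta\Gamma\Delta N\le\xi\Delta N$.

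*Rounding.* Two public blocks now lie in at most $T\Lambda\delta^{-2}\le\xi^{K_r}\Delta$ common edges. A private and a public block lie in at most $T$, by (G3). Fact 2.4 partitions the edges into at most $(1+\xi)\Delta$ matchings.

The members of $\sigma$ are disjoint sets of buckets, so the options of each matching have disjoint footprints and form an allocation. The heaviest matching has the claimed expected weight. ∎

*Proof of Lemma 2.1.* Small instances were handled in Section 2.2, so assume $\hat\nu\ge\nu_0$.

Each entry adds at most $r^2$ blocks to the dictionaries. By Lemma 2.5, a stage multiplies $\mathbb EN$ by at most $1+2r^2TD\le D^2$. It also divides $\xi$ by $D^2$. Since initially $N=B\le2r^2\eta^{-2}\nu$, every stage satisfies
$$\xi\,\mathbb EN\le\eta^3\nu.\tag{11}$$

Each option is merged at most $r$ times, and there are $r/\varepsilon$ stages. In some stage, the expected weight of the merged options of $M$ is therefore at most $\varepsilon w(M)$. In that stage, at most $N/\Lambda=\xi N$ unpinned agents have $|\mathcal P_i|\ge\Lambda$. Together with (5) and (11), this gives
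$$\mathbb E\,w(M^\circ)\ge(1-\varepsilon)w(M)-O(\eta)\nu.$$
Lemma 2.6, (11) and (6) now give the bound on $\mathrm{val}(Q_z(\mathbf x))$.

A stage reads at most $T\delta\,\mathbb EN\le\eta^3\nu$ membership bits in expectation. Over all stages, this is at most $r\eta^2\nu$. The indices take at most $\eta^2\nu_0\le\eta^2\nu$ bits. Thus $\mathbb E|z|\le O(\eta^2)\nu$.

In a stage, any agent lists at most $TD/\xi$ options, whatever her valuation and the advice. With correct advice, the expected total is at most $(2TD/\xi)\eta^3\nu$. Both size bounds hold if $C$ is at least the sum of $2TD/\xi$ over the stages.

Finally, each stage multiplies $\log(1/\xi)$ by $O(1)$. All the requirements on $C$, including the one for small instances, can therefore be met with $\log C\le e^{O(1/\varepsilon)}\log(1/\eta)$. ∎

### 2.4 How Much Overbooking Is Necessary

The following bounds hold even for single-minded agents, known distributions and a known order. The second adapts the group construction of Babaioff, Immorlica and Kleinberg [9].

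**Theorem 2.7.**

1. *For $d=2$, no $k$-overbooking algorithm has competitive ratio above $1-1/(9k)$.*
2. *If $q\ge2$ is an integer and $k\le e^{d/(2q^2)}/(2q^2)$, then no $k$-overbooking algorithm has competitive ratio above $4/q$.*

*Proof.* For the first claim, take items $u_0,\dots,u_{2k}$. For each $j\ge1$, an early agent values $\{u_0,u_j\}$ at $1$. A late agent values $\{u_j\}$ at $1$ with probability $1-1/(2k)$, and at $0$ otherwise. All early agents arrive first, and $\mathrm{OPT}\le2k$.

At most $k$ early agents can be booked. The algorithm loses one unit if all their late partners have value $1$ while some other late agent has value $0$. This has probability at least $x-x^2\ge2/9$, where $x=(1-1/(2k))^k\in[1/2,e^{-1/2}]$.

For the second claim, take $G=\lfloor e^{d/(2q)}/q\rfloor$ independent uniform partitions of $qd$ items into $q$ bundles of size $d$. Two bundles from different partitions are disjoint with probability at most $e^{-d/q}$. By a union bound, we can fix partitions for which this never happens.

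Give each bundle an agent whose value is $1$ with probability $p=G^{-1/q}\le1/(kq^2)$, and $0$ otherwise. Then $\mathrm{OPT}\ge(1-1/e)q$.

An algorithm books at most $kq$ agents and serves agents from only one partition. After it first books an agent of a partition, the expected total value of the later agents of that partition is at most $qp$. Its expected welfare is thus at most $1+kq^2p\le2$. ∎

## 3 Secretaries with Overbooking

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for $d=14$ and every $k$, no $k$-overbooking secretary algorithm has competitive ratio above $1-\varepsilon_0$.*

We use two known families of graphs.

- Fischer et al. [17] give a constant $c>0$ such that, for every $t$, some graph $F$ has its edges partitioned into induced matchings $E_1,\dots,E_t$, each of size at least $c|V(F)|$. Taking disjoint copies preserves this property.
- Lubotzky, Phillips and Sarnak [23] give, for infinitely many $h$, a $14$-regular graph $G$ on $h$ vertices with girth at least $\frac23\log_{13}h$ and second eigenvalue at most $2\sqrt{13}$. Consequently, at least $3|Y|$ edges leave every set $Y$ of at most $h/2$ vertices.

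*Proof.* Put $\tau=1/2400$ and $t=\lceil k/(\tau c)\rceil$. Take $h$ large, and choose $F$ with $h/8\le|V(F)|\le h/4$. The graph $G$ has a matching of size at least $h/4$. Assign a distinct edge of this matching to every vertex of $F$. Call the assigned edges *special* and the other edges of $G$ *ordinary*.

*The instance.* Draw $J\in[t]$ and $y\in\{0,1\}^{V(G)}$ uniformly and independently. Let $U$ be the vertex set of $E_J$. The items are the vertices of $F$, together with items $(a,f,0)$ and $(a,f,1)$ for each edge $f$ of $G$ and each endpoint $a$ of $f$. There are four kinds of agents.

- Each edge of $F$ values its pair of endpoints at $1$.
- Each vertex $a$ of $G$ values either bundle $\{(a,f,1-\alpha):f\ni a\}$, for $\alpha\in\{0,1\}$, at $14$. When she receives this bundle, we say that she *chooses* $\alpha$.
- Each ordinary edge $f=ab$ has the bit $\chi_f=y_a\oplus y_b$. She values $\{(a,f,\alpha),(b,f,\beta)\}$ at $1$ whenever $\alpha\oplus\beta=\chi_f$.
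- The special edge $f=ab$ assigned to $u$ has the bit $\chi_f=y_a\oplus y_b\oplus\mathbf 1[u\notin U]$. She values $\{(a,f,\alpha),(b,f,\beta)\}$ at $1$ when $\alpha\oplus\beta=\chi_f$. When $\alpha\oplus\beta\ne\chi_f$, she values this pair together with the item $u$ at $1$.

If each vertex $a$ chooses $y_a$, all agents from $G$ can be served while the items of $U$ stay available. The optimum is therefore at least $21h+|E_J|$.

*No allocation has welfare above $21h$ plus the number of served edges of $E_J$.* We may assume that all vertex agents are served, since adding one displaces at most $14$ edge agents of $G$. Let $y'$ be their choices, and let $Y$ be the smaller of $\{a:y'_a\ne y_a\}$ and its complement.

At most $|Y|$ special edges leave $Y$. Hence at least $2|Y|$ ordinary edges leave $Y$, and none of them is served. An item $u\notin U$ is available to the edges of $F$ only if its special edge is unserved or leaves $Y$. So the number of such items is at most the number of unserved edge agents of $G$. Since $E_J$ is induced, every other edge of $F$ needs such an item. This proves the claim.

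The optimum thus equals $21h+|E_J|\le22h$, and the algorithm loses at least one unit for each edge of $E_J$ that it fails to book.

*Early arrivals do not reveal $J$.* Generate the order from independent uniform arrival times in $[0,1]$. The probability that the edges of $G$ arriving before time $\tau$ contain a cycle is at most
$$\sum_{\ell\ge\frac23\log_{13}h}h(14\tau)^\ell\le2h^{-1/3}.$$

Condition on arrival times for which these edges form a forest. Their bits $y_a\oplus y_b$ are then independent and uniform. Hence everything the algorithm sees before time $\tau$ is independent of $J$.

The algorithm books at most $k|V(F)|/2$ edges of $F$ in total. In expectation, at most $k|V(F)|/(2t)$ of those booked before time $\tau$ belong to $E_J$. On the other hand, at least $\tau c|V(F)|$ edges of $E_J$ arrive before time $\tau$ in expectation. The expected loss is therefore at least
$$\Big(\tau c-\frac k{2t}\Big)|V(F)|-o(h)\ge\frac{\tau c}{16}h-o(h).$$
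Some fixed choice of $(J,y)$ has at least this loss. The theorem follows with $\varepsilon_0=\tau c/400$. ∎

## 4 Implications to Mechanism Design

Suppose that agent $i$ wants a publicly known bundle $S_i$ of at most $d$ items. Her private value $v_i$ is drawn independently from a known atomless distribution, and the arrival order is fixed. Given thresholds $T_i$, consider the following extension of the two-phase mechanism of [15].

- **Phase 1 (online).** Agent $i$ receives a ticket if her bid is at least $T_i$ and every item of $S_i$ appears on fewer than $k$ earlier tickets.
- **Phase 2 (offline).** Choose an allocation of maximum reported welfare among the ticket holders, breaking ties in a fixed order. Each winner pays the infimum of the bids with which she would have won.

**Theorem 4.1.** *In this setting, with $k$ as in Theorem 2.2, there are random thresholds for which the mechanism is truthful and has expected welfare at least $(1-O(\varepsilon))\mathrm{OPT}$. If the distributions are regular, the variant that maximizes virtual welfare is truthful and, with suitable thresholds, obtains a $1-O(\varepsilon)$ fraction of the optimal revenue.*

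*Proof.* (Truthfulness.) An agent who bids below $T_i$ loses. For all her bids of at least $T_i$, the set of ticket holders is the same, and Phase 2 is monotone in her bid. A monotone allocation rule with critical payments is truthful [27].

(Welfare.) Run the offline part of the algorithm on a simulated sample and condition on its outcome. Let $X_i$ be the set of values for which agent $i$'s option is selected by $Q$ and admissible. Choose $T_i$ so that $\Pr[v_i\ge T_i]=\Pr[v_i\in X_i]$.

The distribution of $v_i$ given $v_i\ge T_i$ stochastically dominates its distribution given $v_i\in X_i$. We can therefore couple the algorithm and the mechanism, independently for each agent, so that the same agents qualify and each has at least as high a value in the mechanism. The ticket holders are then exactly the booked agents, and Theorem 2.2 applies.

(Revenue.) Apply the same argument to the positive parts of the virtual values, serving only agents with positive virtual value. Regularity makes virtual values monotone, so both truthfulness and the coupling carry over. By Myerson's theorem [27], expected revenue equals expected virtual welfare, and the optimal revenue is the expected maximum virtual welfare; see also [28]. ∎
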